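# Minimax Algorithms for Adversarial Mean-Variance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from expert advice is a basic model of sequential decision making without statistical assumptions. When performance is measured by the mean reward minus its standard deviation, Even-Dar, Kearns and Wortman (2006) showed that the regret cannot vanish. The size of the unavoidable regret, and an algorithm attaining it, have remained unknown. We show that for rewards in $[-1,1]$ it equals $1/(2\sqrt2)$. If the mean is weighted by a risk tolerance $\rho\le\sqrt3$, it equals $1/(2\sqrt{1+\rho^2})$. When the range of the rewards is unrestricted, we give an exact formula for a general class of criteria, covering every $\rho$. For bounded rewards and a variance penalty, the minimax regret is $1/4$ at $\rho=0$ and is asymptotic to $16/(27\rho^2)$ as $\rho\to\infty$. Our algorithms keep a distribution for the mean and learn the spread around it separately.

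## 1 Introduction

In the experts problem, a player repeatedly divides a unit of wealth among $K$ experts whose rewards may be arbitrary. Exponential weights earns almost the mean reward of the best expert on every sequence. In applications such as portfolio design, however, the variability of the rewards also matters. The usual way to account for it is the mean-variance paradigm of Markowitz (1952).

Variance is measured around the final mean, which depends on rewards that have not yet arrived. Later rounds can therefore turn a good early decision into a bad one, and no algorithm can match the best expert on every sequence. In this paper, we determine how much must be lost.

### 1.1 Related Work

Even-Dar et al. (2006) introduced the problem. They proved that every algorithm has regret bounded away from zero for the mean minus a multiple of the standard deviation. Their positive results concern a bicriteria measure and a localized variance. Warmuth and Kuzmin (2006) studied a variance that is charged separately in each round. Non-additive objectives were also studied by Even-Dar et al. (2009), Mannor et al. (2009) and Rakhlin et al. (2011), who give conditions for vanishing regret or weaken the benchmark. To our knowledge, matching bounds for the original problem were not known for any risk tolerance.

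For independent rewards, the per-round regret does vanish (Sani et al., 2012; Vakili and Zhao, 2016), and Thompson Sampling has been analyzed for general risk measures (Chang, 2026). Zhu and Tan (2020) decouple the objective by giving the mean its own posterior and learning the variance separately. Following Sani et al., they also isolate the variance created by switching between arms with different means. Our algorithms also treat the mean and the variance separately, and we use the switching term to prove lower bounds. Our second algorithm averages over a Gibbs posterior instead of sampling from it.

We borrow three other ideas. Replacing a variance by the squared distance to a target is due, in dynamic portfolio selection, to Li and Ng (2000). Our inner learner is the exponentiated gradient method (Kivinen and Warmuth, 1997). Our outer loop follows the reduction from approachability (Blackwell, 1956) to regret minimization (Abernethy et al., 2011). In addition, two-phase adversaries already appear in Even-Dar et al. (2006) and Mannor et al. (2009).

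### 1.2 Contributions

- **Two algorithms:** AEW aims at a fixed target, which we call the anchor. PAEW moves the anchor using a posterior on the mean.
- **A general minimax formula:** In the plane of means and standard deviations, AEW ends in the disc whose diameter joins the anchor to the benchmark. If the reward range is unrestricted, no policy has a better worst case than the best anchor (Theorems 1 and 2).
- **Exact constants for bounded rewards:** We find the minimax regret for the criterion of Even-Dar et al. for all $\rho\le\sqrt3$ and as $\rho\to\infty$ (Theorem 3). For the criterion of Zhu and Tan, we find it at both extremes of $\rho$ (Theorem 4).

For bounded rewards and the remaining values of $\rho$, our bounds match only up to constant factors.

Section 2 states the problem, and Section 3 gives the algorithms. Section 4 contains the results, Section 5 evaluates them, and Section 6 concludes. Complete proofs are in the supplementary material.

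## 2 Problem formulation

Fix $K\ge2$. In round $t$, the player chooses a probability vector $w_t$ on the experts. She then observes $r_t\in[-L,L]^K$ and earns $x_t=\langle w_t,r_t\rangle$. A *policy* $\pi$ maps $r_1,\dots,r_{t-1}$ to $w_t$, and it is not told the horizon. The benchmark is a fixed probability vector $u$, which earns $y_t=\langle u,r_t\rangle$.

The *profile* of a sequence $z_1,\dots,z_n$ is the point $(\hat\mu,\hat\sigma)\in\mathbb H=\mathbb R\times[0,\infty)$, where
$$\hat\mu=\frac1n\sum_{t=1}^n z_t,\qquad \hat\sigma^2=\frac1n\sum_{t=1}^n(z_t-\hat\mu)^2 .$$
We write $X_n$ and $Y_n$ for the profiles of the player and the benchmark.

**Definition 1.** A *risk-averse criterion* is a continuous function $U:\mathbb H\to\mathbb R$ that is nonincreasing in $\sigma$ and satisfies $U(\mu,\sigma)\le C(1+|\mu|)-\sigma/C$ for some $C>0$.

The main examples are $\rho\mu-\sigma$ and $\rho\mu-\sigma^2$, with risk tolerance $\rho\ge0$.

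**Definition 2.** Let $\mathcal S\subset\mathbb H$ be a nonempty compact set of benchmark profiles. The *regret* of $\pi$ is
$$\mathcal R(\pi)=\limsup_{n\to\infty}\ \sup_{r,u:\ Y_n\in\mathcal S}\big[U(Y_n)-U(X_n)\big].$$
The *minimax regret* is $V_L(U,\mathcal S)=\inf_\pi\mathcal R(\pi)$.

When $L=1$, every profile lies in $\mathbb D=\{(\mu,\sigma)\in\mathbb H:\mu^2+\sigma^2\le1\}$, so taking $\mathcal S=\mathbb D$ restricts nothing. We set
$$V_{\rm sd}(\rho)=V_1(\rho\mu-\sigma,\mathbb D),\qquad V_{\rm var}(\rho)=V_1(\rho\mu-\sigma^2,\mathbb D).$$
Both criteria are concave in the reward sequence. By Jensen's inequality, a randomized policy does no better in expectation than the policy that plays its expected weights.

For an anchor $a\in\mathbb R$, let $A=(a,0)$. The next lemma separates the roles of the mean and the variance.

**Lemma 1.** Let $x$ and $y$ be sequences of length $n$ with profiles $X$ and $Y$.

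(a) $\frac1n\sum_t(x_t-a)^2=|X-A|^2$.

(b) $\frac1n\sum_t(x_t-a)(y_t-a)\le\langle X-A,Y-A\rangle$.

(c) Suppose that the first $sn$ entries of $x$ have mean $p$ and the others have mean $q$. Then $X$ lies on or vertically above
$$T_s(p,q)=\big(sp+(1-s)q,\ \sqrt{s(1-s)}\,|p-q|\big).$$
It equals this point if $x$ is constant on both parts.

## 3 Algorithms for adversarial mean-variance learning

Both algorithms use exponential weights (EW). Suppose there are $N$ actions with losses in an interval of length $W$. In round $t$, EW weights each action proportionally to $\exp(-\eta_t\cdot\text{its past loss})$, where $\eta_t=W^{-1}\sqrt{8(\log N)/t}$. For every $n$, its cumulative loss exceeds that of any fixed mixture by at most
$$2W\sqrt{n\log N}\tag{1}$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.3).

### 3.1 An algorithm with a fixed anchor

By Lemma 1(a), the spread around a fixed anchor is additive over rounds, so it can be learned.

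> **Algorithm 1: Anchored Exponential Weights (AEW)**
>
> **Input:** an anchor $a$. In each round $t$:
>
> 1. Play the EW weights $w_t$ on the $K$ experts.
> 2. Observe $r_t$ and charge expert $i$ the loss $(x_t-a)\,r_{t,i}$.

### 3.2 An algorithm with a posterior on the mean

Now let $L=1$ and $U=\rho\mu-\sigma^2$. For a finite sequence $z$, let $\ell_c(z)$ be the average of $(z_t-c)^2-\rho z_t$. Then
$$\ell_c(z)=-U(\hat\mu,\hat\sigma)+(\hat\mu-c)^2.\tag{2}$$

The second algorithm takes a finite list of triples $(c_j,\phi_j,v_j)$. Here $c_j$ is a hypothesis about the benchmark's final mean, $\phi_j$ is the center that the player should use under that hypothesis, and $v_j$ is an allowance.

> **Algorithm 2: Posterior-Anchored Exponential Weights (PAEW)**
>
> **Input:** the list and a block length $B$. In each block $b$ of $B$ rounds:
>
> 1. Let $\lambda_b$ be the EW distribution on the list.
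> 2. Run a fresh copy of AEW with anchor $a_b=\rho/2+\sum_j\lambda_b(j)\phi_j$.
> 3. On this block, compute $g_b(j)=\ell_{\phi_j}(x)-\min_u\ell_{c_j}(y)-v_j$.
> 4. Charge hypothesis $j$ the loss $-g_b(j)$.

Thus $\lambda_b$ is a Gibbs posterior. It favors the means under which the player is furthest behind.

## 4 Regret analysis

### 4.1 Regret analysis for AEW

**Theorem 1.** For every reward sequence, benchmark and $n$, AEW satisfies
$$\langle X_n-A,\ X_n-Y_n\rangle\le4L(L+|a|)\sqrt{(\log K)/n}.$$

The set $D(a,Y)=\{X\in\mathbb H:\langle X-A,X-Y\rangle\le0\}$ is the part of $\mathbb H$ in the disc with diameter $AY$. Define
$$\Phi(a)=\max_{Y\in\mathcal S}\ \max_{X\in D(a,Y)}\big[U(Y)-U(X)\big].$$

**Theorem 2.** For every risk-averse criterion $U$ and every $\mathcal S$ and $L$, AEW has regret at most $\Phi(a)$. Moreover,
$$\lim_{L\to\infty}V_L(U,\mathcal S)=\inf_{a\in\mathbb R}\Phi(a).$$

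**Remark 1 (The formula).** Let $U=\rho\mu-\sigma$ and $\gamma=\sqrt{1+\rho^2}$. Minimizing this linear function over the disc gives
$$\Phi(a)=\frac12\max_{Y=(\mu,\sigma)\in\mathcal S}\big[\rho(\mu-a)-\sigma+\gamma|Y-A|\big].\tag{3}$$
Hence, for every $\rho$ and $\mathcal S$, the optimal anchor solves a one-dimensional convex problem.

**Theorem 3.** If $0\le\rho\le\sqrt3$, then
$$V_{\rm sd}(\rho)=\frac1{2\sqrt{1+\rho^2}},$$
and AEW with $a=\rho/\gamma$ attains this value. If $\rho\ge\sqrt3$, then
$$\max\Big\{\frac1{2\gamma},\frac18\Big\}\le V_{\rm sd}(\rho)\le\frac{2+\rho}{4(\gamma+\rho)},$$
and AEW with $a=\rho/2$ achieves the upper bound. These bounds are within a factor $3/2$ of each other, and both tend to $1/8$ as $\rho\to\infty$.

In particular, the minimax regret for the mean minus the standard deviation is $1/(2\sqrt2)$ for every $K\ge2$.

**Remark 2 (Bandit feedback).** Suppose that the player picks one expert per round, sees only its reward, and competes with the best expert. Exp3 (Auer et al., 2002) on the losses $(r_{t,i}-a)^2$ gives $\mathbb E|X_n-A|^2\le|Y_n-A|^2+o(1)$. Since $U(X)\ge\rho a-\gamma|X-A|$, the expected regret is at most twice (3). Our lower bounds still apply. For $\rho\le\sqrt3$, the bandit value therefore lies between $1/(2\gamma)$ and $1/\gamma$.

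### 4.2 Regret analysis for PAEW

**Theorem 4.** We have $V_{\rm var}(0)=1/4$. Furthermore,
$$V_{\rm var}(\rho)\ge\frac{16}{27(\rho+2)^2}\quad\text{for all }\rho\ge0,$$
$$V_{\rm var}(\rho)\le\frac{16}{27(\rho-4/3)^2}+\frac{64}{(\rho-4/3)^4}\quad\text{for all }\rho\ge4,$$
and $V_{\rm var}(\rho)\le1$ always. PAEW comes arbitrarily close to each upper bound.

Thus $V_{\rm var}(\rho)=\Theta((1+\rho)^{-2})$, and $\rho^2V_{\rm var}(\rho)\to16/27$.

**Remark 3 (The role of the posterior).** For $U=-\sigma^2$ and $\mathcal S=\mathbb D$, the formula of Theorem 2 equals $\max_\sigma[(1+\sigma)^2/4-\sigma^2]=1/3$. The disc guarantee alone therefore cannot give $1/4$. PAEW exploits the bound on each individual reward.

**Remark 4 (The two criteria).** As the player becomes more tolerant of risk, the regret under a variance penalty vanishes. Under a standard deviation penalty, it never falls below $1/8$.

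### 4.3 Comparisons with lower bounds

Fixed anchors are optimal in Theorem 2 because every policy can be made to reveal one. We offer the player riskless experts and record the level that she chooses.

**Lemma 2.** For every policy $\pi$, there is an $a\in[-L,L]$ such that
$$\mathcal R(\pi)\ge U(T_s(p,q))-U(T_s(a,q))$$
for all $p,q\in[-L,L]$ and all rational $s\in(0,1)$ with $T_s(p,q)\in\mathcal S$.

If $s$ varies while $T_s(p,q)=Y$ is held fixed, the points $T_s(a,q)$ trace the upper boundary of $D(a,Y)$. This matches Theorem 1.

The lower bounds for large $\rho$ use noisy experts instead. All lower bounds in Theorems 3 and 4 hold with a single expert as the benchmark, while the upper bounds hold against every fixed mixture.

### 4.4 Proof sketch of Theorem 4

Call a list *feasible* if, on every finite block of rewards, some fixed mixture earns a sequence $x^*$ with
$$\ell_{\phi_j}(x^*)\le\ell_{c_j}(y)+v_j\quad\text{for all }j\text{ and all benchmarks }y.$$
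The mixture may be chosen in hindsight. PAEW converts this offline property into an online guarantee.

**Lemma 3.** For every feasible list, $V_{\rm var}(\rho)\le\max_{|\mu|\le1}\min_j\,[v_j+(\mu-c_j)^2]$.

Write $\mathsf E$ for the average over a block. To show feasibility, we take the mixture whose rewards $x$ minimize $\mathsf Ex^2-\rho\,\mathsf Ex-\kappa(\mathsf Ex)^2$, where $\kappa$ is a shrinkage factor. With $m=\mathsf Ex$, first-order optimality gives
$$\mathsf E\big[(x-\rho/2-\kappa m)(y-x)\big]\ge0\tag{4}$$
for every benchmark $y$. In the next two lemmas, $x$ and $y$ are any $[-1,1]$-valued sequences satisfying (4).

**Lemma 4.** Let $\rho=0$ and $\kappa=1/2$.

(a) $\ell_0(x)\le\ell_0(y)+1/9$.

(b) If $1/3\le c\le1$ and $\phi=1-\sqrt{(1-c)^2+1/4}$, then $\ell_\phi(x)\le\ell_c(y)+1/4$ and $\ell_{-\phi}(x)\le\ell_{-c}(y)+1/4$.

**Lemma 5.** Let $\rho\ge4$, $\kappa=1/3$ and $\delta=(\rho/2-2/3)^{-2}$. For each $c\in[-1,1]$, there is a $\phi$, depending only on $c$ and $\rho$, such that $\ell_\phi(x)\le\ell_c(y)+\frac4{27}\delta+4\delta^2$.

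Placing the $c_j$ on a fine grid gives the upper bounds.

## 5 Numerical values

The table evaluates the bounds of Theorem 3. No simulation is involved.

| $\rho$ | $0$ | $1/2$ | $1$ | $\sqrt3$ | $4$ | $10$ | $1000$ |
|---|---|---|---|---|---|---|---|
| Lower bound | 0.5000 | 0.4472 | 0.3536 | 0.2500 | 0.1250 | 0.1250 | 0.1250 |
| AEW guarantee | 0.5000 | 0.4472 | 0.3536 | 0.2500 | 0.1847 | 0.1496 | 0.1252 |

## 6 Conclusion

We determined the minimax regret of adversarial learning under the mean minus the standard deviation. We also gave an exact formula for general risk-averse criteria when the reward range is unrestricted. For bounded rewards, the exact values of $V_{\rm sd}$ on $(\sqrt3,\infty)$ and of $V_{\rm var}$ on $(0,\infty)$ remain open. So do the exact values under bandit feedback and the benefit of knowing the horizon.

# Supplementary Material

In every lower bound we specify two experts. Any further experts copy the second one.

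## S-1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The average of $(x_t-a)(y_t-a)$ is the empirical covariance plus $(\hat\mu(x)-a)(\hat\mu(y)-a)$. Taking $y=x$ gives (a), and the Cauchy–Schwarz inequality gives (b). For (c), the variance is the weighted average of the variances of the two parts plus the switching term $s(1-s)(p-q)^2$. ∎

*Proof of Lemma 2.* Let the experts pay $-L$ and $L$ in every round. Let $a_j$ be the player's mean reward over the first $j!$ rounds, and let $a$ be a limit point of $(a_j)$.

Given $s,p,q$, the number $n=j!/s$ is an integer for all large $j$. Change the sequence so that both experts pay $q$ after round $j!$. Some mixture earns $p$ in each of the first $j!$ rounds, and its profile at time $n$ is $T_s(p,q)$. Lemma 1(c) and the monotonicity of $U$ give $U(X_n)\le U(T_s(a_j,q))$. Letting $a_j\to a$ proves the claim. ∎

The lower bounds with noisy experts use the following lemma. A bar denotes an average over the first $n$ rounds.

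**Lemma S-1.** Fix a policy, $\theta\in[0,1]$ and $b_1,b_2\in[-1,1]$. Let expert $i$ pay $b_i\zeta_t$ with $\zeta_t\in\{-1,1\}$, and write the player's reward as $x_t=\beta_t\zeta_t$. For every $n$, there is a sign sequence such that
$$|\bar\zeta-\theta|\le\sqrt{2/n},\qquad|\bar x-\theta\bar\beta|\le\sqrt{2/n},\qquad\overline{x^2}\ge\bar\beta^2 .$$

*Proof.* Draw the signs independently with mean $\theta$. The coefficient $\beta_t\in[-1,1]$ depends only on earlier signs. Hence $\zeta_t-\theta$ and $\beta_t(\zeta_t-\theta)$ are martingale differences with variance at most one. The expectation of $(\bar\zeta-\theta)^2+(\bar x-\theta\bar\beta)^2$ is therefore at most $2/n$, so some sequence satisfies the first two claims. The third follows from $x_t^2=\beta_t^2$. ∎

## S-2 Proof of Theorem 4

We begin with Theorem 4, which takes the most work.

### S-2.1 Notations

The losses of AEW lie in an interval of length $2L(L+|a|)$. By (1), for every benchmark,
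$$\frac1n\sum_{t=1}^n(x_t-a)(x_t-y_t)\le4L(L+|a|)\sqrt{(\log K)/n}.\tag{S-1}$$

For Lemmas 4 and 5, put
$$d=\mathsf E(y-x),\qquad \sigma_x^2=\mathrm{Var}(x)\le1-m^2,\qquad Z=\mathrm{Var}(y-x),\qquad\Gamma=\mathrm{Cov}(x,y-x).$$
Then $\Gamma^2\le\sigma_x^2Z$. Condition (4) reads
$$\Gamma\ge\big(\rho/2-(1-\kappa)m\big)d.\tag{S-2}$$
Expanding the squares gives
$$G_c:=\ell_c(x)-\ell_c(y)=2(c+\rho/2-m)d-2\Gamma-d^2-Z,\tag{S-3}$$
$$\ell_\phi(x)-\ell_c(y)=G_c+(m-\phi)^2-(m-c)^2.\tag{S-4}$$

### S-2.2 Proofs of the lemmas

*Proof of Lemma 3.* For any sequence $z$ on block $b$, the sum $\sum_j\lambda_b(j)\ell_{\phi_j}(z)$ equals $\mathsf E(z-a_b)^2$ plus a term independent of $z$. Let $x^*$ be given by feasibility on this block. We have $(x_t-a_b)^2-(x_t^*-a_b)^2\le2(x_t-a_b)(x_t-x_t^*)$. So (S-1) and feasibility yield
$$\sum_j\lambda_b(j)g_b(j)\le\varepsilon_B:=8\Big(1+\rho/2+\max_j|\phi_j|\Big)\sqrt{(\log K)/B}.$$

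The $g_b(j)$ are bounded by a constant depending only on the list and $\rho$. Applying (1) to the outer loop, the average of $g_b(j)$ over the first $N$ blocks is at most $\varepsilon_B+O(N^{-1/2})$ for every $j$. An incomplete final block changes averages by $O(B/n)$. Hence, on the first $n$ rounds,
$$\ell_{\phi_j}(x)\le\ell_{c_j}(y)+v_j+\varepsilon_B+o(1),$$
uniformly over $j$, the benchmark and the rewards. By (2),
$$U(Y_n)-U(X_n)\le v_j+(\hat\mu(y)-c_j)^2+\varepsilon_B+o(1).$$
Minimize over $j$, and note that $\varepsilon_B\to0$ as $B\to\infty$. ∎

*Proof of Lemma 4.* Here (S-2) says $\Gamma\ge-md/2$, so (S-3) gives
$$G_c\le(2c-m)d-d^2-Z.\tag{S-5}$$
If $md<0$, then $\Gamma\ge|md|/2>0$. In that case $\sigma_x>0$ and
$$Z\ge\frac{m^2d^2}{4\sigma_x^2}.\tag{S-6}$$
Insert this in (S-5), use $\sigma_x^2\le1-m^2$, and maximize over $d$. We obtain
$$G_c\le\frac{(2c-m)^2(1-m^2)}{4-3m^2}\qquad\text{whenever }md<0.\tag{S-7}$$

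For (a), if $md\ge0$, then $G_0\le0$ by (S-5). Otherwise (S-7) gives $G_0\le1/9$, because $4-3m^2-9m^2(1-m^2)=(2-3m^2)^2$.

For (b), condition (4) is unchanged by $(x,y)\mapsto(-x,-y)$, so it suffices to prove the first inequality. The choice of $\phi$ gives
$$(m-\phi)^2-(m-c)^2=\tfrac14-2(c-\phi)(1-m).$$
By (S-4), we must show that
$$G_c\le2(c-\phi)(1-m).\tag{S-8}$$
Note that $c-\phi$ increases with $c$ and equals $1/6$ at $c=1/3$.

*Case 1: $d\le0$.* If $d=0$ or $m\le2c$, then $G_c\le0$ by (S-5). Otherwise $md<0$ and $0<m-2c\le1/3$. Then (S-7) gives $G_c\le\frac29(1-m)$, which implies (S-8).

*Case 2: $d>0$.* Let $q=1-\mathsf Ey\ge0$, so that $1-m=d+q$. Let $\alpha=2(1-\phi)$ and $\alpha'=2(1-c)$, so that $\alpha^2-\alpha'^2=1$. By (S-5), inequality (S-8) follows from
$$d(1+q)-Z\le\alpha(d+q)-\alpha'q.$$
The right side is nonnegative, and its square equals $d(d+2q)+(\alpha'(d+q)-\alpha q)^2$. It is therefore enough to prove
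$$d(1+q)-\sqrt{d(d+2q)}\le Z.\tag{S-9}$$
The left side of (S-9) equals
$$\frac{dq\,[d(2+q)-2]}{d(1+q)+\sqrt{d(d+2q)}}.\tag{S-10}$$
If $d\le2/(2+q)$, this is nonpositive and we are done. Otherwise, set
$$p=-m=d+q-1,\qquad p_0=\frac{q(1+q)}{2+q}.$$
Then $p-p_0=d-2/(2+q)>0$. The denominator in (S-10) is at least $d(2+q)$, so (S-10) is at most $q(p-p_0)$.

We now bound $Z$ from below. Since $p>0$, we have $md<0$ and $\Gamma>0$. Using $\mathsf E[(1+x)(1-y)]\ge0$,
$$0<\sigma_x^2\le\mathrm{Cov}(x,y)\le(1-p)q.$$
In particular, $q>0$ and $p_0<p<1$. As $1-p_0=(2-q^2)/(2+q)$, it follows that $q<\sqrt2$.

The AM–GM inequality for the numbers $p-p_0$ and $p_0(1-p)$ gives $4p_0(p-p_0)(1-p)\le p^2(1-p_0)^2$. Combining this with (S-6) and $d>2/(2+q)$,
$$Z\ge\frac{p^2}{(1-p)\,q\,(2+q)^2}\ge\frac{4(1+q)(p-p_0)}{(2+q)(2-q^2)^2}\ge\frac{2(p-p_0)}{(2-q^2)^2}.$$
On $[0,\sqrt2]$, the function $q(2-q^2)^2$ is largest at $q^2=2/5$, where it is below $2$. Hence $Z\ge q(p-p_0)$, which proves (S-9). ∎

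*Proof of Lemma 5.* Let $e=\rho/2-2m/3$ and $h=c-m/3$. Since $\rho\ge4$, we have $e>0$ and $e+h=c+\rho/2-m\ge0$. By (S-2), $d\le\Gamma/e$. Then (S-3) gives
$$G_c\le\frac{2h\Gamma}e-Z\le\frac{h^2\sigma_x^2}{e^2}\le\delta\,h^2(1-m^2).$$

We claim that there is a $k=k(c)\in[-4,4]$ such that, for all $m\in[-1,1]$,
$$h^2(1-m^2)\le\tfrac4{27}+k(c-m).\tag{S-11}$$
By symmetry, assume $c\ge0$. If $c\le1/6$, then $|h|\sqrt{1-m^2}\le1/6+1/6$, so $k=0$ works.

For $c>1/6$, we first show that $h^2(1-c)(1+m)\le4/27$. If $h\ge0$, this is AM–GM for the four numbers $h/2$, $h/2$, $1-c$ and $(1+m)/3$, whose sum is $4/3$. If $h<0$, then $|h|\le1/6$ and the product is at most $1/18$.

Also $h^2(1+m)\le4$. Take $k=\min\{4,\ 4/(27(1-c))\}$, with $k=4$ at $c=1$. Then
$$h^2(1-m^2)\le k(1-m)=k(1-c)+k(c-m),$$
which proves (S-11).

Finally, set $\phi=c-\delta k/2$. Then $(m-\phi)^2-(m-c)^2=\delta k(m-c)+\delta^2k^2/4$. The terms linear in $m-c$ cancel in (S-4), leaving at most $\frac4{27}\delta+4\delta^2$. ∎

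### S-2.3 The upper bounds

Fix $\varepsilon>0$. In each case below, one mixture satisfies all the inequalities of the list, so the list is feasible.

For $\rho=0$, take $(0,0,1/9)$ together with $(c,\phi,1/4)$ and $(-c,-\phi,1/4)$. Here $c$ ranges over an $\varepsilon$-net of $[1/3,1]$, and $\phi$ is as in Lemma 4. The minimum in Lemma 3 is at most $2/9$ if $|\mu|\le1/3$, and at most $1/4+\varepsilon^2$ otherwise.

For $\rho\ge4$, use Lemma 5 on an $\varepsilon$-net of $[-1,1]$. Lemma 3 gives $\frac4{27}\delta+4\delta^2+\varepsilon^2$, where $\delta=4/(\rho-4/3)^2$. In both cases, let $\varepsilon\to0$.

For any $\rho$, the single triple $(0,0,0)$ is feasible, by taking the mixture that minimizes $\ell_0$. This gives $V_{\rm var}(\rho)\le1$.

### S-2.4 The lower bounds

For $\rho=0$, apply Lemma 2 with $s=1/2$ and $p=q=\pm1$. The regret is at least $(1+|a|)^2/4\ge1/4$.

For general $\rho$, let
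$$\theta=\frac2{\rho+2},\qquad \nu=\frac13-\frac{\theta^2}9,\qquad f(\beta)=\frac{\rho\theta\beta}3-\nu\beta^2 .$$
The maximizer of $f$ is $b_0=(1-\theta)/(1-\theta^2/3)$, which lies in $[0,1-2\theta/3]$. Thus $b_z=b_0+2z\theta/3$ lies in $[-1,1]$ for $z=\pm1$.

Use Lemma S-1 for $n$ rounds with coefficients $b_{-1}$ and $b_{1}$. Then let both experts pay $z$ for $2n$ rounds. The player's mean is $\theta\bar\beta/3+2z/3+o(1)$, and her second moment is at least $\bar\beta^2/3+2/3$. Therefore
$$U(X_{3n})\le\tfrac23\rho z-\tfrac29+f(\bar\beta)+\tfrac49\theta z\bar\beta+o(1).$$
The expert with coefficient $b_z$ satisfies the same relation with equality and with $b_z$ in place of $\bar\beta$.

The value $\bar\beta$ does not depend on $z$, and $f(\bar\beta)\le f(b_0)$. Averaged over $z=\pm1$, the regret is thus at least
$$\tfrac8{27}\theta^2-\tfrac49\nu\theta^2-o(1)\ge\tfrac4{27}\theta^2-o(1).$$
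One of the two signs attains this bound, and $\frac4{27}\theta^2=\frac{16}{27(\rho+2)^2}$. ∎

## S-3 Proof of Theorem 1

By Lemma 1(a) and (b),
$$\langle X_n-A,X_n-Y_n\rangle=|X_n-A|^2-\langle X_n-A,Y_n-A\rangle\le\frac1n\sum_{t=1}^n(x_t-a)(x_t-y_t).$$
Now apply (S-1). ∎

## S-4 Proof of Theorem 2

*Upper bound.* Take horizons and instances along which the regret of AEW tends to its limit superior. By compactness, a subsequence of $(X_n,Y_n)$ converges to some $(X,Y)$ with $Y\in\mathcal S$. Theorem 1 gives $X\in D(a,Y)$. By continuity of $U$, the regret is at most $\Phi(a)$.

*Lower bound.* For $Y=(\mu,\sigma)\in\mathcal S$, rational $s\in(0,1)$ and $z=\pm1$, define
$$p=\mu-z\sigma\sqrt{\frac{1-s}s},\qquad q=\mu+z\sigma\sqrt{\frac s{1-s}}.$$
Then $T_s(p,q)=Y$, and $p,q\in[-L,L]$ for all large $L$. For each large $L$, choose a policy with regret at most $V_L+1/L$, and let $a_L$ be its anchor from Lemma 2. For each fixed $(Y,s,z)$ and all large $L$,
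$$V_L+1/L\ge U(Y)-U(T_s(a_L,q)).\tag{S-12}$$

We first show that $a_L$ stays bounded. Fix $Y$ and $z$, and take $s$ so small that $\sqrt{s(1-s)}>C^2s$. By Definition 1, $U(T_s(a,q))\to-\infty$ as $|a|\to\infty$. Since $V_L\le\Phi(0)$, inequality (S-12) bounds $a_L$.

Choose $L\to\infty$ along a sequence on which $V_L$ tends to its limit inferior and $a_L\to a$. Then
$$\liminf_{L\to\infty}V_L\ge U(Y)-U(T_s(a,q))\quad\text{for all }(Y,s,z).$$

Let $\omega=(z\sqrt{1-s},\sq s)$, where the second coordinate is $\sqrt s$. A direct calculation gives $\langle\omega,Y-A\rangle=z\sqrt{1-s}\,(q-a)$. Whenever this is nonnegative,
$$T_s(a,q)=A+\langle\omega,Y-A\rangle\,\omega .$$
This is the point where the ray from $A$ in direction $\omega$ meets the circle with diameter $AY$.

The directions $\omega$ are dense among upward unit vectors. The center of the circle lies in $\mathbb H$, so the closure of these points contains the upper half of the circle. Since $U$ is nonincreasing in $\sigma$, its minimum over $D(a,Y)$ is attained on that half. By continuity, $\liminf_LV_L\ge\Phi(a)\ge\inf\Phi$. ∎

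## S-5 Proof of Theorem 3

### S-5.1 The upper bounds

We bound (3) with $\mathcal S=\mathbb D$. The bracket is convex in $Y$, so we may assume $\mu^2+\sigma^2=1$. Since $(2\rho)^2+(1-\rho^2)^2=\gamma^4$, the Cauchy–Schwarz inequality gives
$$\Lambda:=\gamma^2-2\rho\mu+(1-\rho^2)\sigma\ge0.$$

*Case 1: $\rho\le\sqrt3$ and $a=\rho/\gamma$.* The bracket is at most $1/\gamma$ exactly when $\gamma|Y-A|\le h$, where $h=\gamma-\rho\mu+\sigma>0$. Expanding and using $\gamma\le2$,
$$h^2-\gamma^2|Y-A|^2=\sigma\Lambda+\sigma\gamma(2-\gamma)\ge0.$$
Hence $\Phi(a)\le1/(2\gamma)$.

*Case 2: $\rho\ge\sqrt3$ and $a=\rho/2$.* The bracket is at most $(1+a)(\gamma-\rho)$ exactly when $\gamma|Y-A|\le h$, where now
$$h=\gamma(1+a)-\rho(1+\mu)+\sigma .$$
We have $h\ge0$ because $\gamma\ge\max\{2,\rho\}$. If $\sigma\ge\rho(1+\mu)$, the claim follows from $|Y-A|\le1+a$. Otherwise,
$$h^2-\gamma^2|Y-A|^2=\sigma\Lambda+(\gamma-2)(\gamma-\rho)\big(\rho(1+\mu)-\sigma\big)\ge0.$$
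As $\gamma-\rho=1/(\gamma+\rho)$, we obtain $\Phi(a)\le(2+\rho)/(4(\gamma+\rho))$.

### S-5.2 The lower bounds

Apply Lemma 2 with $p=q=1$ and with $p=q=-1$. Since
$$\sup_{0<s<1}\big[\sqrt{s(1-s)}\pm\rho s\big]=\frac{\gamma\pm\rho}2,$$
every policy satisfies
$$\mathcal R(\pi)\ge\tfrac12\max\big\{(1-a)(\gamma+\rho),\ (1+a)(\gamma-\rho)\big\}.$$
The maximum is smallest at $a=\rho/\gamma$, where the bound equals $1/(2\gamma)$. This holds for every $\rho$.

Now let $\rho\ge\sqrt3$ and $\theta=3/(2\rho)<1$. Use Lemma S-1 with coefficients $0$ and $1$, so that $\bar\beta\in[0,1]$. At time $n$, the regret against the second expert is at least $(1-\bar\beta)g_1-o(1)$, where
$$g_1=\tfrac32-\sqrt{1-\theta^2}\ge\tfrac12(1+\theta^2).$$

Next, let both experts pay zero for $8n$ rounds. The player's mean becomes $\theta\bar\beta/9+o(1)$, and her second moment is at least $\bar\beta^2/9$. At time $9n$, her regret against the first expert is at least $\bar\beta g_2-o(1)$, where
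$$g_2=\tfrac13\sqrt{1-\theta^2/9}-\tfrac16\ge\tfrac16(1-\theta^2/8).$$
The last inequality holds at $\theta^2\in\{0,1\}$, and hence in between by concavity in $\theta^2$.

These estimates give $1/g_1\le2-\theta^2$ and $1/g_2\le6+\theta^2$. Therefore
$$\max\{(1-\bar\beta)g_1,\ \bar\beta g_2\}\ge\frac1{1/g_1+1/g_2}\ge\frac18,$$
and $V_{\rm sd}(\rho)\ge1/8$.

It remains to compare the bounds. If $\gamma\le4$, their ratio is at most $3/2$ exactly when $\gamma(\rho-1)\le3\rho$, which follows from $\rho\le\gamma\le4$. If $\gamma\ge4$, the condition is $8+\rho\le3\gamma$, which also holds. ∎
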